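# UNMASKING THE TAIL INDICES OF A VECTOR MOVING AVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the sample covariance matrix reveal the different tail indices of a regularly varying random vector with infinite variance. They can fail to do so for a moving average, because a heavy shock that reaches other assets after a delay can contaminate every portfolio. We determine when the hidden indices can be recovered. Our models are causal moving averages of IID vector shocks with tails of possibly different thickness, with the usual summability condition and a transfer function whose determinant is not identically zero. The law of the process always determines the indices. They can be estimated consistently over a class defined by decay conditions on the coefficients if and only if those conditions imply one common rate of decay $\rho_j\to0$, however slow. In particular, summability alone is not enough. Under uniform two-sided power bounds on the tails, uniform bounds on the filter, and a mild regularity condition on $\rho$, the minimax rate is $1/\log\min(n,1/\rho_n)$. If the coefficients are $O(j^{-\gamma})$ with $\gamma>\max(1,1/\alpha)$, where $\alpha$ is the smallest index, then the eigenvalues of Bartlett's spectral estimate at almost any frequency recover all the indices below 2.

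*Key words and phrases.* Tail index, operator regular variation, moving averages, minimax rate, sample covariance matrix.

## 1. Introduction

When several shocks drive a group of assets, each asset inherits the heaviest tail to which it is exposed. Meerschaert and Scheffler [12] observe that the lighter tails are then masked by the choice of coordinates. They show that, in the infinite variance case, the eigenvalues of the sample covariance matrix bring those tails back into view. Their proof covers moving averages whose coefficient matrices commute with the norming operators, a hypothesis that confines each shock to its own spectral subspace. Without it, a heavy shock can hit one asset today and another tomorrow, and then no change of coordinates helps. We ask whether tail indices that are masked by time dependence can still be recovered, by any method.

The answer depends on what is known about the distant coefficients. Any known rate of decay is sufficient, whether or not the variance is finite. Without one, every estimator fails for some model, even though the indices are identifiable. We also find the best possible rate of convergence over classes with uniform power law bounds, and we show how to repair the eigenvalue method when the coefficients decay like a sufficiently large power.

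## 2. Moving averages with mixed tails

Let $d\ge2$, and let $\mathbf Z$ and $\mathbf Z_t=(Z_1(t),\dots,Z_d(t))'$, $t\in\mathbb Z$, be IID random vectors. Write $\tilde{\mathbf Z}$ for the difference of two independent copies of $\mathbf Z$. We observe $\mathbf X_1,\dots,\mathbf X_n$, where
$$\mathbf X_t=\sum_{j=0}^\infty C_j\mathbf Z_{t-j}$$
and the $C_j$ are real $d\times d$ matrices. A *model* consists of the law of $\mathbf Z$ and the coefficients, and both are unknown. For a vector or matrix, $|\cdot|$ is the largest absolute value of an entry and $\|\cdot\|$ is the Euclidean norm of the entries.

**Basic Assumptions:** There are numbers $0\le a_1\le\dots\le a_d$ with the following properties.

**(A1)** For every $\varepsilon>0$ there is a $K\ge1$ such that
$$P(|Z_i|>Ku^{a_i+\varepsilon})\le 1/u\qquad\text{for } u\ge1,\ i=1,\dots,d,\tag{2.1}$$
$$P\Big(|\theta\cdot\tilde{\mathbf Z}|>K^{-1}\max_i|\theta_i|u^{a_i-\varepsilon}\Big)\ge 1/u\qquad\text{for } u\ge K,\ \theta\ne0.\tag{2.2}$$

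**(A2)** $\sum_j|C_j|^\delta<\infty$ for some $0<\delta\le1$ with $\delta a_d<1$.

**(A3)** The determinant of $C(z)=\sum_jC_jz^j$ is not identically zero on $|z|\le1$.

Our goal is to estimate $a_1,\dots,a_d$, or equivalently the tail indices $\alpha_i=1/a_i$. Assumption (A2) makes the moving average converge absolutely with probability one. Something like (A3) is needed, since a shock that never enters the data cannot be studied. We do not assume that the moving average is invertible, or that the coordinates of $\mathbf Z$ are independent.

**Example 2.1.** Regularly varying shocks, as in Section 9 of [12], satisfy (A1). Suppose that $nP(A_n\mathbf Z\in\cdot)\to\phi$, where $\phi$ is not concentrated on a proper subspace. Suppose that $(A_n)$ varies regularly with index $-E$ and is spectrally compatible with $-E$, and let $0<a_1\le\dots\le a_d$ be the real parts of the eigenvalues of $E$, with multiplicity. Choose coordinates adapted to the spectral decomposition, absorbing this change into the $C_j$. Then $A_n$ is block diagonal. The bounds (9.5) of [12], which are uniform on the unit sphere of each block, give
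$$\max_i|\theta_i|n^{a_i-\varepsilon}\le\|(A_n')^{-1}\theta\|\le\sum_i|\theta_i|n^{a_i+\varepsilon}$$
for all $\theta$ and all large $n$. By convergence to $\phi$ and compactness of the sphere, there are $R,c>0$ such that $nP(\|A_n\mathbf Z\|>R)\le1$ and $nP(|\vartheta\cdot A_n\mathbf Z|>2c)\ge2c$ for all unit vectors $\vartheta$ and all large $n$. Since $A_n\mathbf Z\to0$ in probability, also $nP(|\vartheta\cdot A_n\tilde{\mathbf Z}|>c)\ge c$. Now write $\theta\cdot\mathbf Z=(A_n')^{-1}\theta\cdot A_n\mathbf Z$, and take $n=\lceil u\rceil$ for (2.1) and $n=\lfloor cu\rfloor$ for (2.2).

**Example 2.2.** If $\mathbf Z$ has independent coordinates, then by symmetry
$$P(|\theta\cdot\tilde{\mathbf Z}|>r)\ge\tfrac12P(|\theta_i\tilde Z_i|>r).\tag{2.3}$$
Hence (A1) holds if each coordinate either has $P(|Z_i|>r)=r^{-1/a_i+o(1)}$, or is nondegenerate with all moments finite, in which case $a_i=0$. This includes the model with one normal and one stable factor that is fitted to exchange rates in [12].

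**Example 2.3.** The following *echo model* shows how time dependence masks a tail. Given $c(z)=\sum_{j\ge1}c_jz^j$, let
$$X_1(t)=Z_1(t)+\sum_{j\ge1}c_jZ_2(t-j),\qquad X_i(t)=Z_i(t)\quad\text{for } i\ge2.\tag{2.4}$$
Here $\det C(z)\equiv1$. Take $d=2$ and independent symmetric stable shocks with $\alpha_2<\alpha_1<2$.

Suppose first that $c(z)=z$. A moment bound of order $q$, with $\alpha_2/2<q<\min(1,\alpha_2)$, gives $\sum_{t\le n}Z_2(t-1)Z_2(t)=O_P(n^{1/q})=o_P(n^{2a_2})$. Also $\sum_{t\le n}Z_1(t)^2=o_P(n^{2a_2})$. Therefore
$$n^{-2a_2}\sum_{t\le n}\mathbf X_t\mathbf X_t'\Rightarrow WI$$
for a positive stable random variable $W$. Both eigenvalues of the sample covariance matrix report the index $\alpha_2$.

In this case the combination $X_1(t)-X_2(t-1)$ still has the lighter tail. If $c(z)=e^z-1$, no finite combination does. Applying polynomial filters $g_1,g_2$ to the two series and adding produces the filter $g_1c+g_2$ on $Z_2$, and this vanishes only if $g_1=g_2=0$.

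Earlier work avoids this difficulty in various ways. Meerschaert and Scheffler introduce the eigenvalue estimator for IID data in [10], and use commuting coefficients in [11, 12]. Resnick and Stărică [15] prove consistency of Hill's estimator for scalar moving averages, and Davis, Mikosch and Pfaffel [5] study the sample covariance eigenvalues of linear processes. In both cases there is a single tail index. Davis and Ng [6] consider a finite order autoregression with one infinite variance shock, whose effect on the other variables shrinks with the sample size. Closest in aim is the work of Virta, Lietzén, Viitasaari and Ilmonen [17], who estimate the tail indices of independent latent series. Their mixing is instantaneous, and their unmixing estimator must converge faster than the largest shock grows. The results below appear to be the first that treat different tail indices under an unknown mixing filter of infinite order.

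## 3. Tail estimation

A *filter* is a series $F(z)=\sum_{j\ge0}F_jz^j$ with matrix coefficients, acting by $(F\mathbf X)_t=\sum_jF_j\mathbf X_{t-j}$. Let $\|F\|_q$ be the $\ell^q$ norm (a quasinorm if $q<1$) of all the entries of all its coefficients. If $g$ is a row filter, then $(g\mathbf X)_t$ is the gain from a trading schedule that holds the portfolio $g_j$ on day $t-j$. We will look for $d$ sufficiently different schedules whose gains have small upper quantiles.

Let $m=\lfloor\sqrt n\rfloor$ and $N=n-dm$. Choose a positive integer $s$, a level $u>1$ and a number $0<\eta\le1$. Let $\mathcal G$ be the finite set of row filters $g$ of degree at most $dm$, with $\|g\|_1\le1$, whose coefficients have entries that are integer multiples of $1/s$. For $g\in\mathcal G$, let $q(g)$ be the $\lceil N/u\rceil$th largest of the numbers $|(g\mathbf X)_t|$, $dm<t\le n$. Call a $d\times d$ filter $G$ *admissible* if its rows $g^1,\dots,g^d$ belong to $\mathcal G$ and $\|\det G\|_2\ge\eta$. The identity is admissible. Define
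$$Q_k=\min_{G\text{ admissible}}\big(k\text{th smallest of } q(g^1),\dots,q(g^d)\big),\qquad \hat a_k=\frac{\log^+Q_k}{\log u}.\tag{3.1}$$

Formula (3.1) is an analogue of the Courant–Fischer formula, with quantiles in place of variances. The idea of choosing a filter to minimize a measure of spread comes from blind deconvolution and source separation, see Donoho [7] and Pham [14].

An *envelope* is a positive nonincreasing sequence with $\rho_0=1$ and $\rho_j\to0$. Let $\mathcal S$ be any nonempty family of nonnegative sequences. Write $\mathcal M(\mathcal S)$ for the class of all models that satisfy the basic assumptions and have $|C_j|=O(w_j)$ as $j\to\infty$ for some $w\in\mathcal S$. Consistency always means convergence in probability in each fixed model.

**Theorem 3.1.** *There is an estimator of $(a_1,\dots,a_d)$ that is consistent throughout $\mathcal M(\mathcal S)$ if and only if there is an envelope $\rho$ such that $w_j=O(\rho_j)$ for every $w\in\mathcal S$. In that case (3.1) is consistent, with $s,u,\eta$ depending only on $n$ and $\rho$.*

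For instance, it is enough to know that $|C_j|=O(1/\log\log j)$. It is not enough to know that $\sum_j|C_j|^\delta<\infty$ for every $\delta>0$. Indeed, for any envelope $\rho$, the sequence equal to $\sqrt{\rho_j}$ on a sufficiently sparse infinite set, and to zero elsewhere, has this property.

Any two models share an envelope, so Theorem 3.1 also shows that *the law of $(\mathbf X_t)$ always determines $a_1,\dots,a_d$*. No envelope is required for the commuting coefficients of [12]. For general coefficients, no estimator has that advantage.

To discuss rates, fix an envelope $\rho$ and constants $K\ge1$, $\bar a>0$, $0<\delta\le1$ with $\delta\bar a<1$. Let $\mathcal P$ be the class of models for which (2.1) and (2.2) hold with $\varepsilon=0$ and this $K$, and
$$a_d\le\bar a,\quad\sum_j|C_j|^\delta\le K,\quad|C_j|\le K\rho_j,\quad\frac1{2\pi}\int_0^{2\pi}\log^-|\det C(e^{i\omega})|\,d\omega\le K.\tag{3.2}$$
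Here $\log^-x=\max(0,-\log x)$. The integral is finite for every model, because a bounded analytic function on the disc that is not identically zero has a log-integrable boundary modulus [16, Chapter 15]. Put
$$L_n=\log\min(n,1/\rho_n).$$

**Theorem 3.2.** (a) *With $s,u,\eta$ depending only on $n$ and the class $\mathcal P$,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\,\sup_{\mathcal P}P\Big(\max_k|\hat a_k-a_k|>x/L_{\lfloor\sqrt n\rfloor}\Big)=0.$$
(b) *There are $K_0,c>0$, depending only on $\bar a$, such that for $K\ge K_0$ every estimator $T_n$ satisfies*
$$\liminf_{n\to\infty}\,\sup_{\mathcal P}P\big(|T_n-a_1|>c/L_{2n}\big)\ge\tfrac12.$$
*Hence, if $K\ge K_0$ and $L_{n^2}=O(L_n)$, the minimax rate over $\mathcal P$ is $1/L_n$.*

**Example 3.3.** If $\rho_j=(1+j)^{-\gamma}$ for any $\gamma>0$, the rate is $1/\log n$. The proof of (b) shows that this could not be improved even if the shocks were observed directly. If $\rho_j=1/\log(e+j)$, masking slows the rate to $1/\log\log n$.

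## 4. Tail estimator proof

In this section we fix $\rho,K,\delta,\bar a$ and two more constants $\varepsilon,p$ with
$$0\le\varepsilon\le\tfrac12,\qquad\delta<p<2,\qquad p(\bar a+\varepsilon)<1,$$
and we set $\beta=p-\delta$. We consider all models that satisfy (2.1), (2.2) and (3.2) with these values. The letter $B$ denotes a positive constant that depends only on $d$ and these constants, and may change from line to line. All $o(1)$ terms are uniform over the models. We assume that
$$u\to\infty,\quad u\le s\le n^{1/8},\quad us^{-\beta}\to0,\quad s^4\rho_m^\beta\to0,\quad\eta\le\eta_0,\quad\eta^2\log u\to\infty,\tag{4.1}$$
where $\eta_0>0$ is a constant chosen in the next proof. Since $\beta<2$, it follows that $s\rho_m\to0$.

We use the convolution inequality $\|FG\|_q\le\|F\|_q\|G\|_{\min(q,1)}$ freely. By (2.1), $E|\mathbf Z|^p\le B$. Put $\mu=E\mathbf Z$ if $p>1$, and $\mu=0$ otherwise. Then every filter $F$ with at most $d$ rows and $\|F\|_\delta<\infty$ satisfies
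$$E\big|(F(\mathbf Z-\mu))_t\big|^p\le B\|F\|_p^p.\tag{4.2}$$
For $p\le1$ this is subadditivity. For $p>1$ it follows from the inequality $E|\sum V_j|^p\le2\sum E|V_j|^p$ for independent centered variables [18].

**Proposition 4.1.** *For any fixed $v\ge1$, with probability at least $1-d/v-o(1)$ we have $Q_k\le B(uv)^{a_k+\varepsilon}$ for all $k$.*

*Proof.* Let $A(z)$ be the adjugate of $C(z)$, so that $AC=(\det C)I$. Its entries are signed sums of products of $d-1$ entries of $C$, and so $\|A\|_\delta\le B$. If $j>dm$ is a sum of $d-1$ lags, one of them exceeds $m$. Therefore $|A_j|\le B\rho_m$ for $j>dm$.

Parseval's formula, Jensen's inequality and (3.2) give $\|(\det C)^r\|_2\ge e^{-rK}$ for every positive integer $r$. Taking $r=1$ shows that $\|A\|_1\ge1/B$. Set $G^\star=A/\|A\|_1$. Then $G^\star C=fI$ for a scalar filter $f$ with $\|f\|_\delta\le B$. Since $\det A=(\det C)^{d-1}$, we also have $\|\det G^\star\|_2\ge2\eta_0$ for some constant $\eta_0>0$.

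Form $G$ by rounding every entry of every coefficient of $G^\star$ toward zero, to a multiple of $1/s$. Because $s\rho_m\to0$, the degree of $G$ is at most $dm$ for large $n$. An entry $x$ changes by at most $\min(|x|,1/s)$, so
$$\|G-G^\star\|_p^p\le s^{-\beta}\|G^\star\|_\delta^\delta\le Bs^{-\beta}.$$
By multilinearity, $\|\det G-\det G^\star\|_2\le B\|G-G^\star\|_2\to0$. Thus $G$ is admissible for large $n$. With $\Delta=(G-G^\star)C$ we have
$$G\mathbf X=f\mathbf Z+\Delta(\mathbf Z-\mu)+\Delta(1)\mu.\tag{4.3}$$
The last term is bounded by $B$. By (4.2), the middle term exceeds 1 at a given time with probability at most $Bs^{-\beta}$.

To bound the first term, put $a=a_i+\varepsilon$ and let $D$ be the event $|\sum_jf_jZ_i(t-j)|>r$. By (2.1), the decreasing rearrangement of $|Z_i|$ at $x\in(0,1)$ is at most $Kx^{-a}$. Hence
$$r^\delta P(D)\le\sum_j|f_j|^\delta E\big[|Z_i(t-j)|^\delta;D\big]\le\|f\|_\delta^\delta\int_0^{P(D)}K^\delta x^{-\delta a}\,dx\le BP(D)^{1-\delta a}.$$
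It follows that $P(D)\le1/(uv)$ when $r$ is a sufficiently large constant multiple of $(uv)^a$. So the $i$th row of $G$ satisfies
$$P\big(|(g^i\mathbf X)_t|>B(uv)^{a_i+\varepsilon}\big)\le\frac1{uv}+Bs^{-\beta}.$$
The quantile $q(g^i)$ exceeds a threshold only if at least $N/u$ of the $N$ values do. By Markov's inequality, $q(g^i)>B(uv)^{a_i+\varepsilon}$ has probability at most $1/v+Bus^{-\beta}$. Outside these $d$ events, the first $k$ rows all have $q(g^i)\le B(uv)^{a_k+\varepsilon}$. □

**Proposition 4.2.** *With probability $1-o(1)$ we have $Q_k\ge e^{-B/\eta^2}u^{a_k-\varepsilon}$ for all $k$.*

*Proof.* We first show that every shock survives in some row of an admissible filter, with different rows for different shocks. Let $G$ be admissible and put $H=GC$. Give the unit circle normalized Lebesgue measure. On the circle, $|\det G|\le1$ by Hadamard's inequality, and the mean square of $\det G$ is at least $\eta^2$. So $|\det G|\ge\eta/2$ on a set of measure at least $\eta^2/2$. By (3.2), $|\det C|<e^{-4K/\eta^2}$ on a set of measure at most $\eta^2/4$. Therefore
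$$\|\det H\|_2\ge\tfrac14\eta^2e^{-4K/\eta^2}.$$

Expanding the determinant, we find a permutation $\sigma$ with $\|\prod_iH_{i\sigma(i)}\|_2\ge\|\det H\|_2/d!$. Every factor $h$ of this product has $\|h\|_1\le B$, and so every factor has $\|h\|_2\ge\|\det H\|_2/B$. Since $\|h\|_\infty\ge\|h\|_2^2/\|h\|_1$, we obtain
$$\|H_{i\sigma(i)}\|_\infty\ge\zeta:=e^{-B/\eta^2}\qquad\text{for } i=1,\dots,d.\tag{4.4}$$
By (4.1), $\zeta=u^{-o(1)}$.

Call a pair $(g,l)$ *active* if $g\in\mathcal G$ and the $l$th entry of $gC$ has a coefficient of absolute value at least $\zeta$. Put
$$r_l=\frac{\zeta}{8K}(u/8)^{a_l-\varepsilon},$$
so that $1/u\le r_1\le\dots\le r_d$ for large $n$. It suffices to show that, with probability $1-o(1)$,
$$q(g)\ge r_l\quad\text{for all active pairs }(g,l).\tag{4.5}$$
Indeed, (4.4) then gives $q(g^i)\ge r_{\sigma(i)}$ for the rows of every admissible $G$, and hence $Q_k\ge r_k$.

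Let $C^\flat(z)=\sum_{j\le m}C_jz^j$ and $\mathbf X^\flat=C(1)\mu+C^\flat(\mathbf Z-\mu)$, and fix an active pair. The coefficients of $gC$ and $gC^\flat$ differ by at most $K\rho_m$, which is less than $\zeta/2$ for large $n$. Thus for some lag $j$ we can write
$$(g\mathbf X^\flat)_t=\theta\cdot\mathbf Z_{t-j}+V,$$
where $|\theta_l|\ge\zeta/2$ and $V$ is independent of $\mathbf Z_{t-j}$. Replace $\mathbf Z_{t-j}$ by an independent copy and subtract. Then (2.2), applied at level $u/8$, gives
$$P\big(|(g\mathbf X^\flat)_t|>2r_l\big)\ge\tfrac12P\big(|\theta\cdot\tilde{\mathbf Z}|>4r_l\big)\ge4/u.$$

Split the times $dm<t\le n$ into residue classes modulo $(d+1)m+1$. In each class the variables $(g\mathbf X^\flat)_t$ are independent, and there are at least $\sqrt n/B$ of them. By Hoeffding's inequality, the proportion exceeding $2r_l$ in absolute value is less than $2/u$ with probability at most
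$$\exp\big(-\sqrt n/(Bu^2)\big)\le\exp\big(-n^{1/4}/B\big).$$
Each $g\in\mathcal G$ is an average of $s$ terms, each equal to zero or to $\pm z^j$ times a coordinate vector. Hence
$$\#\mathcal G\le(2d(dm+1)+1)^s\le\exp(Bn^{1/8}\log n).$$
A union bound shows that, with probability $1-o(1)$, every active pair has at least $2N/u$ times with $|(g\mathbf X^\flat)_t|>2r_l$.

It remains to remove the truncation. By (4.2),
$$E|\mathbf X_t-\mathbf X_t^\flat|^p\le B\sum_{j>m}|C_j|^p\le B\rho_m^\beta.$$
Call a time $1\le t\le n$ *bad* if $|\mathbf X_t-\mathbf X_t^\flat|>1/u$. The expected number of bad times is at most $Bnu^2\rho_m^\beta$. The probability of more than $N/(su)$ bad times is therefore at most $Bsu^3\rho_m^\beta=o(1)$. Outside that event, at most $N/u$ of the values $(g\mathbf X)_t$ involve a bad time, because $g$ uses at most $s$ lags. All the other values differ from $(g\mathbf X^\flat)_t$ by at most $1/u\le r_l$. Thus at least $N/u$ values exceed $r_l$ in absolute value, which proves (4.5). □

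Together, the two propositions show that with probability at least $1-d/v-o(1)$,
$$\max_k|\hat a_k-a_k|\le\varepsilon+\frac{B(\eta^{-2}+\log v)}{\log u}.\tag{4.6}$$

## 5. Distant echoes

The lower bounds use the echo model (2.4). An echo that is delayed by more than the length of the sample cannot be distinguished from a fresh shock. Bickel and Bühlmann [2] study related phenomena in the closure of the class of linear processes. The diagonal argument in the next proof is of the type used by Ornstein and Weiss [13].

**Proposition 5.1.** *Suppose that an estimator $T_n$ of $a_1$ is consistent for all moving averages of finite order that satisfy the basic assumptions. Then there is an envelope $\rho$ with the following property. For every infinite set $J$ of positive integers, $T_n$ is inconsistent in some model (2.4) with independent stable shocks, where $0\le c_j\le\rho_j$, $c_j=0$ for $j\notin J$, and $\sum_jc_j^\delta<\infty$ for every $\delta>0$.*

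*Proof.* Fix $0<\alpha_2<\alpha_1<2$. Let $\mathbf Z$ have independent symmetric stable coordinates, the first of index $\alpha_1$ and the rest of index $\alpha_2$. Form $\mathbf Z^{[k]}$ by adding $2^{-k}W$ to the first coordinate, where $W$ is an independent copy of $Z_2$. By Example 2.2, $\mathbf Z^{[k]}$ satisfies (A1) with every $a_i=1/\alpha_2$.

Let $\mathcal D_k$ be the finite set of polynomials $c$ of degree at most $k$, with $c(0)=0$ and coefficients in $\{0,2^{-1},\dots,2^{-k}\}$. Let $P_{c,k}$ be the law of (2.4) with echo $c$ and shocks distributed as $\mathbf Z^{[k]}$. By consistency, there are $n_1<n_2<\cdots$ such that
$$P_{c,k}\big(|T_{n_k}-1/\alpha_2|>1/k\big)\le1/k\qquad\text{for all } c\in\mathcal D_k.\tag{5.1}$$
Put $N_k=n_k+k$. Define $\rho_j=2^{-k}$ for $N_k\le j<N_{k+1}$, and $\rho_j=1$ for $j<N_1$.

Take $c\in\mathcal D_k$ and $j\ge N_k$, and drive the echo $c(z)+2^{-k}z^j$ by the original shocks $\mathbf Z_t$. For $1\le t\le n_k$, the new terms $2^{-k}Z_2(t-j)$ use distinct times, all at most $-k$. Every other term uses a time at least $1-k$. Hence the first $n_k$ observations have exactly the same law as under $P_{c,k}$.

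Now choose $j_1<j_2<\cdots$ in $J$, with $j_1\ge N_1$, so that the integers $k_i$ defined by $\rho_{j_i}=2^{-k_i}$ satisfy $k_{i+1}\ge j_i$. Then $k_{i+1}\ge n_{k_i}+k_i$. Set
$$c^{(i)}(z)=\sum_{l\le i}2^{-k_l}z^{j_l},\qquad i=0,1,\dots,\infty.$$
Since $c^{(i-1)}\in\mathcal D_{k_i}$, the bound (5.1) with $k=k_i$ also holds for the echo $c^{(i)}$ driven by the original shocks.

Finally compare $c^{(i)}$ with $c^{(\infty)}$. Conditionally on the sequences $Z_2(\cdot),\dots,Z_d(\cdot)$, the observations $X_1(t)$ are independent translates of $Z_1$. The translations in the two models differ by $\sum_{l>i}2^{-k_l}Z_2(t-j_l)$. Fix $0<\delta<\min(1,\alpha_2)$. The density of $Z_1$ is bounded and unimodal, so translation by $x$ changes its law by $O(\min(1,|x|))=O(|x|^\delta)$ in total variation. The distance between the two laws of the first $n_{k_i}$ observations is therefore $O(n_{k_i}2^{-\delta k_{i+1}})$, which tends to zero.

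It follows that $T_{n_{k_i}}\to1/\alpha_2$ in probability in the model with echo $c^{(\infty)}$. In that model $a_1=1/\alpha_1$. □

The next proof perturbs a tail beyond a high threshold, as in Hall and Welsh [8]. The additional step is to cancel the perturbation exactly, using an echo of a second order term in the tail of a heavier shock. In this construction the light and heavy indices stay well apart.

**Proposition 5.2.** *Part* (b) *of Theorem 3.2 holds.*

*Proof.* Let $\pi_\tau^y$ be the measure with density $\tau x^{-\tau-1}$ on $(y,\infty)$. Its image under multiplication by $h>0$ is $h^\tau\pi_\tau^{hy}$. For a finite measure $\nu$ on $(0,\infty)$, let $\mathrm{CP}(\nu)$ be the law of the sum of the points of a Poisson process with intensity $\nu$, taken with independent fair signs.

Put $\alpha=1/\bar a$ and $\lambda=2^{-1/\alpha}$. For large $R$ set
$$h=1/R,\qquad\alpha'=2\alpha-1/\log R\ \ge\ 3\alpha/2,\qquad\kappa=2\lambda^{\alpha'}\le2^{-1/2}.$$
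Note that $R^{2\alpha-\alpha'}=e$. Define three positive measures by
$$\begin{aligned}
\nu&=\pi_\alpha^1+R^{\alpha'}\pi_{\alpha'}^{R^2},\\
\nu_0&=\pi_{2\alpha}^1+h^\alpha(\pi_\alpha^{\lambda h}-\pi_\alpha^h)+\kappa(\pi_{\alpha'}^{\lambda R}-\pi_{\alpha'}^R),\\
\nu_1&=\pi_{2\alpha}^1+(1-\kappa)\pi_{\alpha'}^R.
\end{aligned}$$
The second term of $\nu_0$ has mass 1 and is supported below 1. Its third term has mass at most $2eR^{-2\alpha}$ and is supported below $R$. Considering $y$ on either side of $R^2$ for $\nu$, and on either side of $R$ for $\nu_0$ and $\nu_1$, we find that for $y\ge1$
$$1\le y^\alpha\nu(y,\infty)\le1+e,\qquad1\le y^{2\alpha}\nu_0(y,\infty)\le1+2e,\qquad\tfrac14\le y^{\alpha'}\nu_1(y,\infty)\le2.$$
All three total masses lie between 1 and 8.

The corresponding compound Poisson laws have tails comparable to $y^{-\tau}$ for $y\ge1$, with $\tau=\alpha,2\alpha,\alpha'$ respectively, and with constants depending only on $\alpha$. For the lower bound, use the event that there is exactly one point. For the upper bound, a signed sum of $M$ points exceeds $y$ in absolute value only if some point exceeds $y/M$, which gives the bound $8E[M^{1+2\alpha}]y^{-\tau}$. Symmetrization only doubles the intensity. So by (2.3), any vector with independent coordinates having these laws satisfies (2.1) and (2.2) with $\varepsilon=0$, once $K\ge K_0(\bar a)$. We take $K_0\ge3$.

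Let $Z_2,\dots,Z_d$ have law $\mathrm{CP}(\nu)$. Take $h=\rho_{2n}$, and consider the two echo models
$$\begin{aligned}
X_1(t)&=Z_1(t)+hZ_2(t-n),&& Z_1\sim\mathrm{CP}(\nu_0),\\
X_1(t)&=Z_1(t)+\lambda h\big(Z_2(t-n)+Z_2(t-2n)\big),&& Z_1\sim\mathrm{CP}(\nu_1).
\end{aligned}$$
Both belong to $\mathcal P$. In each, $\mathbf X_1,\dots,\mathbf X_n$ are IID with independent coordinates. The first coordinate is compound Poisson, and its intensities in the two models are the two sides of the identity
$$\nu_0+h^\alpha\pi_\alpha^h+\pi_{\alpha'}^R=\nu_1+h^\alpha\pi_\alpha^{\lambda h}+\kappa\pi_{\alpha'}^{\lambda R}.$$
So the two samples have the same law. However, the values of $a_1$ differ by
$$\frac1{\alpha'}-\frac1{2\alpha}\ge\frac{\bar a^2}{4\log R}=\frac{\bar a^2}{4\log(1/\rho_{2n})}.$$

For a second pair of models, omit the echoes and take $R=n^{\bar a}$. Let $Z_1$ have law $\mathrm{CP}(\pi_{2\alpha}^1)$ in one model and $\mathrm{CP}(\nu_1)$ in the other. The samples can be coupled to agree unless an additional Poisson point occurs, which has probability at most $nR^{-\alpha'}=e/n$. The values of $a_1$ differ by at least $\bar a/(4\log n)$.

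Use the first pair if $1/\rho_{2n}\le2n$, and the second pair otherwise. With $c=\min(\bar a,\bar a^2)/9$, no number is within $c/L_{2n}$ of both values of $a_1$. Hence the two error probabilities sum to at least $1-e/n$. □

**Proof of Theorem 3.1.** Suppose that there is a common envelope $\rho$. Put $\Lambda=L_m$, so that $\Lambda\to\infty$, $\Lambda\le\log n$ and $\rho_m\le e^{-\Lambda}$. For large $n$ take
$$s=\lceil\exp(\Lambda^{2/3})\rceil,\qquad u=\exp(\Lambda^{1/3}),\qquad\eta=\Lambda^{-1/12}.$$
Then (4.1) holds for every $\beta>0$ and $\eta_0>0$. Given a model in $\mathcal M(\mathcal S)$, take $\delta$ from (A2), and choose $\bar a>a_d$ and $p\in(\delta,2)$ with $p\bar a<1$. For every sufficiently small $\varepsilon>0$, the hypotheses of Section 4 hold with some $K$. Since $\varepsilon$ and $v$ are arbitrary, (4.6) proves consistency.

Conversely, suppose that some estimator is consistent throughout $\mathcal M(\mathcal S)$. This class contains all the models of finite order, so Proposition 5.1 supplies an envelope $\rho$. Let $w\in\mathcal S$. If $J=\{j\ge1:w_j\ge\rho_j\}$ were infinite, the proposition would give a model in $\mathcal M(\mathcal S)$ in which the estimator fails. Hence $w_j<\rho_j$ for all large $j$. □

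**Proof of Theorem 3.2.** For (a), take $\varepsilon=0$ and any $p\in(\delta,2)$ with $p\bar a<1$. With $\Lambda=L_m$, the choices
$$s=\lceil e^{\beta\Lambda/20}\rceil,\qquad u=e^{\beta^2\Lambda/60},\qquad\eta=\eta_0$$
satisfy (4.1), and (4.6) gives the result. Part (b) is Proposition 5.2. Since $L_n$ is nondecreasing, the condition $L_{n^2}=O(L_n)$ makes $L_m$, $L_n$ and $L_{2n}$ comparable. □

## 6. Sample covariance matrix at a fixed frequency

The estimator (3.1) requires a large finite search, and we make no claim that it can be computed efficiently. Under power law decay there is a simple alternative for the indices below 2. Divide the data into blocks, take a Fourier sum over each block, and apply the eigenvalue estimator of [10, 12] to these sums.

Let the block length $\ell=\ell_n$ be a power of two, chosen so that the number of blocks $b=\lfloor n/\ell\rfloor$ satisfies $b\to\infty$ and $\log b/\log n\to0$. Discard the incomplete block, so that $n=b\ell$. Define
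$$\mathbf Y_r(\omega)=\sum_{t=(r-1)\ell+1}^{r\ell}e^{it\omega}\mathbf X_t,\qquad M_n(\omega)=\frac1n\sum_{r=1}^b\mathbf Y_r(\omega)\mathbf Y_r(\omega)^*,$$
and let $\lambda_1(\omega)\le\dots\le\lambda_d(\omega)$ be the eigenvalues of $M_n(\omega)$. Up to a constant factor this is Bartlett's spectral estimate [1]. Eigenvalues of spectral estimates are the basis of Brillinger's principal components in the frequency domain [4].

We compare $M_n(\omega)$ with the sample covariance matrix of the unobserved shocks,
$$\Gamma_n=\frac1n\sum_{t=1}^n(\mathbf Z_t-\bar{\mathbf Z})(\mathbf Z_t-\bar{\mathbf Z})'.$$
For scalar stable moving averages, Klüppelberg and Mikosch [9] prove that a self-normalized smoothed periodogram is consistent. Here we need a relative error bound that holds in every direction, including those where $\Gamma_n$ is negligible compared with its norm.

**Theorem 6.1.** *Under the basic assumptions, suppose that $|C_j|=O(j^{-\gamma})$ for some $\gamma>\max(1,a_d)$. For almost every $\omega\in(0,2\pi)$, the matrix $U_n=\Gamma_n^{-1/2}C(e^{i\omega})^{-1}$ exists with probability tending to one, and in probability*
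$$U_nM_n(\omega)U_n^*\to I,\tag{6.1}$$
$$\frac{\log(n\lambda_k(\omega))}{2\log n}\to\max(a_k,\tfrac12)\qquad\text{for } k=1,\dots,d.\tag{6.2}$$
*If the coefficients decay geometrically, this holds at every $\omega\in(0,2\pi)$ where $\det C(e^{i\omega})\ne0$.*

The restriction on $\gamma$ is exactly what is needed for the power bound to imply (A2). In this section the constants $B$ may depend on the model.

**Proposition 6.2.** *Under the hypotheses of Theorem 6.1, write*
$$\mathbf Y_r(\omega)=C(e^{i\omega})\sum_{t=(r-1)\ell+1}^{r\ell}e^{it\omega}\mathbf Z_t+\mathbf R_r(\omega).$$
*Then $\sum_r\|\mathbf R_r(\omega)\|^2=o_P(n)$ for almost every $\omega$, and for every $\omega$ if the decay is geometric.*

*Proof.* Choose $p\in(1/\gamma,1]$ with $pa_d<1$. Collect the coefficient of each shock in $\mathbf R_r(\omega)$. Subadditivity gives $E\|\mathbf R_r(\omega)\|^p\le BD_\ell(\omega)$, where
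$$D_\ell(\omega)=\sum_{h=1}^\ell\Big\|\sum_{j\ge h}C_je^{ij\omega}\Big\|^p+\sum_{h=1}^\infty\Big\|\sum_{j=h}^{h+\ell-1}C_je^{ij\omega}\Big\|^p.$$
The first sum comes from shocks inside the block, and the second from earlier shocks. By Jensen's inequality and Parseval's formula,
$$\int_0^{2\pi}D_\ell(\omega)\,d\omega\le B\sum_{h\le\ell}h^{p(1/2-\gamma)}+B\ell^{p/2}\sum_{h>\ell}h^{-p\gamma}\le B\ell^{p/2-2\kappa}$$
for any fixed $\kappa$ with $0<2\kappa<\min(p/2,p\gamma-1)$. Thus the sum of $\ell^{\kappa-p/2}D_\ell$ over the powers of two is integrable, and $D_\ell(\omega)=O(\ell^{p/2-\kappa})$ for almost every $\omega$. Under geometric decay this holds everywhere, since $D_\ell\le2\sum_jj\|C_j\|^p$. At any such $\omega$,
$$E\Big(\sum_r\|\mathbf R_r\|^2\Big)^{p/2}=O(b\,\ell^{p/2-\kappa}).$$
Hence $\sum_r\|\mathbf R_r\|^2=O_P(b^{2/p}\ell^{1-2\kappa/p})=o_P(n)$. □

**Proposition 6.3.** *Assume* (A1). *There is a $c>0$ such that $\Gamma_n\ge cI$ with probability tending to one, and $\Gamma_n^{-1/2}\bar{\mathbf Z}=O_P(1)$. Moreover, let $S_n$ be the diagonal matrix with entries $n^{\max(2a_i,1)}$. For every $\varepsilon>0$, with probability tending to one,*
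$$n^{-\varepsilon}S_n\le n\Gamma_n\le n^\varepsilon S_n\tag{6.3}$$
*in the sense of quadratic forms.*

*Proof.* By (2.2), $\mathbf Z$ is not concentrated on an affine hyperplane. Choose $R$ so that the event $\|\mathbf Z\|\le R$ has probability greater than $1/2$, and the conditional covariance matrix given this event is positive definite. The centered sum of squares of the whole sample dominates that of the subsample with $\|\mathbf Z_t\|\le R$, centered at its own mean. The law of large numbers now gives $\Gamma_n\ge cI$.

The numbers $\|\Gamma_n^{-1/2}(\mathbf Z_t-\bar{\mathbf Z})\|^2$ sum to $nd$. When the subsample has at least $n/2$ members, one of them has this number at most $2d$. Hence $\|\Gamma_n^{-1/2}\bar{\mathbf Z}\|\le\sqrt{2d}+R/\sqrt c$ with probability tending to one.

For the upper bound in (6.3), use $n\theta'\Gamma_n\theta\le d\sum_i\theta_i^2\sum_tZ_i(t)^2$ together with
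$$E\Big(\sum_tZ_i(t)^2\Big)^{q/2}\le nE|Z_i|^q<\infty\qquad\text{for } 0<q<1/\max(a_i,\tfrac12).$$

For the lower bound we use the following theorem [3]. If a class of sets has Vapnik–Chervonenkis dimension $v$ and $M\ge\max(v,8/x)$, the probability that $M$ IID points miss some member of probability greater than $x$ is at most $2(2eM/v)^v2^{-xM/2}$. Apply it to the sets $\{y:|\theta\cdot y|>r\}$ and the differences $\mathbf Z_{2t}-\mathbf Z_{2t-1}$, with $x=\frac12n^{\varepsilon'-1}$ for a small $\varepsilon'>0$. By (2.2) with $u=n^{1-\varepsilon'}$, with probability tending to one we have for all $\theta$
$$2n\theta'\Gamma_n\theta\ge\max_{t\le n/2}|\theta\cdot(\mathbf Z_{2t}-\mathbf Z_{2t-1})|^2\ge K^{-2}\max_i\theta_i^2\,n^{2(1-\varepsilon')(a_i-\varepsilon')}.$$
Combine this with $\Gamma_n\ge cI$, and take $\varepsilon'$ sufficiently small. □

**Proof of Theorem 6.1.** Fix $\omega\in(0,2\pi)$ at which Proposition 6.2 applies and $\det C(e^{i\omega})\ne0$. Almost every $\omega$ qualifies, since $\log|\det C|$ is integrable on the circle. On the event that $\Gamma_n$ is invertible, put $\mathbf v_t=(n\Gamma_n)^{-1/2}(\mathbf Z_t-\bar{\mathbf Z})$, so that
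$$\sum_t\mathbf v_t=0,\qquad\sum_t\mathbf v_t\mathbf v_t'=I.\tag{6.4}$$
Let $\mathbf V_r$ be the sum of $e^{it\omega}\mathbf v_t$ over the $r$th block. The sum of $e^{it\omega}$ over a block is bounded, so Propositions 6.2 and 6.3 give
$$\sum_r\|n^{-1/2}U_n\mathbf Y_r-\mathbf V_r\|^2=O_P(b/n)+o_P(1)=o_P(1).$$
For (6.1) it is therefore enough to prove that $\sum_r\mathbf V_r\mathbf V_r^*\to I$ in probability.

By (6.4), each entry of $\sum_r\mathbf V_r\mathbf V_r^*-I$ has the form
$$\xi=\sum_{(s,t)}e^{i(s-t)\omega}x_sy_t.$$
Here $x_t,y_t$ are two coordinates of $\mathbf v_t$, possibly the same one, and the sum runs over ordered pairs of distinct times in a common block. Condition on the unordered sample of shocks, so that the $\mathbf v_t$ appear in uniformly random order.

If $s,t,s',t'$ take exactly $q$ distinct values, then the conditional mean of $x_sy_tx_{s'}y_{t'}$ is $O(n^{-q})$, with an absolute constant. To see this, write it as a sum over $q$-tuples of distinct indices, divided by $n(n-1)\cdots(n-q+1)$. By inclusion and exclusion, that sum is a fixed linear combination of products of sums $\sum_tx_t^jy_t^k$. By (6.4), these vanish when $j+k=1$, and are at most 1 in absolute value when $j+k\ge2$.

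In the expansion of $|\xi|^2$, the numbers of terms with $q=2,3,4$ are at most $2n\ell$, $4n\ell^2$ and $n^2\ell^2$. So the conditional mean of $|\xi|^2$ is $O(\ell/n)=O(1/b)$, which tends to zero. This proves (6.1).

It follows that, with probability tending to one,
$$\tfrac12C(e^{i\omega})\Gamma_nC(e^{i\omega})^*\le M_n(\omega)\le2C(e^{i\omega})\Gamma_nC(e^{i\omega})^*.$$
By the Courant–Fischer theorem, the ordered eigenvalues of $M_n(\omega)$ and $\Gamma_n$ then agree up to constant factors. Now (6.3) gives (6.2). □

## 7. Conclusions

Delayed transmission of a heavy shock can give every portfolio the same tail index, even when the shocks have very different tails. Equal estimates from the sample covariance matrix therefore do not show that the shocks have equal indices. For causal moving averages that satisfy the basic assumptions, the indices of the shocks are still determined by the process. They can be estimated over a class defined by decay conditions exactly when that class has a common envelope. Over the uniform classes of Theorem 3.2, a polynomial envelope gives the same rate as direct observation of the shocks, while a logarithmic envelope forces a slower rate. When the coefficients decay like a power $\gamma>\max(1,a_d)$, the indices below 2 can again be read from eigenvalues, by replacing daily price changes with Fourier sums over long blocks.
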